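\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\spnewtheorem{algo}{Algorithm}{\bfseries}{\rmfamily}
\spnewtheorem{mechanism}{Mechanism}{\bfseries}{\rmfamily}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LW}{\mathrm{LW}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Truthful Auctions with General Private Externalities on Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the sale of one divisible item to bidders with linear values whose budgets depend on the allocation. Zheng, Cheng, Xu and Deng introduced this problem and gave a constant approximation to liquid welfare when the dependence is public, linear and homogeneous. We show that none of these three assumptions is needed. When every budget is an arbitrary continuous function of the entire allocation, known only to its owner, we construct a mechanism that is truthful in expectation, is individually rational in every realization, and obtains $1/10$ of the optimal liquid welfare in expectation. For public concave budgets it can be made deterministic. The guarantee is information-theoretic: we do not bound the running time.

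Three natural strengthenings are impossible, even with public budgets. For general continuous budgets, no positive ratio is achievable by universally truthful mechanisms, and none is achievable if values are linear only up to a private cap. If values and budgets both carry nonnegative linear externalities, the best ratio for $n$ bidders is exactly $1/n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

How much a bidder can spend in an auction may depend on what other bidders win. A firm may release more funds when a particular rival is served. A lender may extend credit only if several partners of the borrower are served together, and may withdraw it when a competitor grows. Such effects vary from one pair of bidders to the next, can have either sign, and are rarely visible to the seller.

Zheng, Cheng, Xu and Deng~\cite{ZCXD} initiated the study of these \emph{externalities on budgets}. In their model, bidder $i$ has a private value per unit of a divisible item and the budget $\alpha_i\sum_{j\ne i}x_j$, where $x$ is the allocation and $\alpha_i$ is public. They obtained a truthful $1/3$-approximation to liquid welfare and showed that $1/2$ cannot be exceeded. They asked what happens when externalities are heterogeneous, and when they affect values as well as budgets.

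Homogeneity removes much of the interaction between bidders. If the whole item is allocated, the budget above equals $\alpha_i(1-x_i)$, a function of the bidder's own share. With heterogeneous externalities, it matters who holds the rest. The seller may have to serve one bidder only to raise the budgets of others, and that bidder's own report affects whether she is chosen for this role. She can misreport to attract the gift, and she may have no money with which to be charged for it. With private budget functions, she can also steer the outcome towards allocations at which she can afford more.

We show that a constant approximation survives all of this.

\subsection{Our Contributions}

We answer both questions of~\cite{ZCXD} up to a constant factor, for one divisible item.

\begin{itemize}
\item \emph{General private externalities.} Suppose values are linear and each budget is a private continuous function of the allocation. We give a truthful-in-expectation, ex-post individually rational mechanism with ratio $1/10$ (Theorem~\ref{thm:main}). Budgets need not be monotone or concave. Liquid welfare is evaluated at the realized allocation.

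\item \emph{A deterministic mechanism.} If budgets are continuous, concave and public, the same ratio is achieved deterministically (Corollary~\ref{cor:det}). This covers the heterogeneous linear budgets $\sum_{j\ne i}\alpha_{ij}x_j$ with $\alpha_{ij}\ge0$.

\item \emph{Externalities on values and budgets together.} When both are linear with nonnegative public coefficients, the best ratio is exactly $1/n$, which equal division achieves (Theorem~\ref{thm:both}).

\item \emph{Limits of the main theorem.} With two bidders and public, continuous, nondecreasing budgets, no positive ratio can be guaranteed by a universally truthful mechanism. The same holds for truthful-in-expectation mechanisms if a value may have a private cap (Theorem~\ref{thm:limits}).
\end{itemize}

Our mechanism gives each bidder, in expectation, a constant fraction of the most she could obtain from a near-optimal allocation rule by understating her type. This removes the gain from understating, but it might require too much supply and unaffordable payments. We solve these two problems by perturbing the objective in two ways. Exponentially distributed taxes on quantities bound the supply. Uniformly distributed weights on bidders make the payments affordable.

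The mechanism uses exact expectations and a supremum over functions, and we make no claim of computational efficiency. In the homogeneous model, the ratio $1/3$ of~\cite{ZCXD} is better than ours.

\subsection{Related Work}

\paragraph{Liquid Welfare with Fixed Budgets.}
Dobzinski and Paes Leme~\cite{DPL} introduced liquid welfare and obtained a $1/2$-approximation for linear values and public budgets. Lu and Xiao~\cite{LX} improved this to $2/(1+\sqrt5)$. For private budgets they gave a universally truthful $1/34$-approximation that allows arbitrary monotone valuations. By Theorem~\ref{thm:limits}, neither universal truthfulness nor general valuations can be retained under general budget externalities. Bhattacharya et al.~\cite{BCMX} deter overstated budgets by occasionally collecting the reported amount. Our audit adapts their idea to budget functions.

\paragraph{Flexible Budgets and Externalities.}
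Goel, Mirrokni and Paes Leme~\cite{GMP} let a bidder's ability to pay depend on her own allocation. Externalities on values go back at least to Jehiel, Moldovanu and Stacchetti~\cite{JMS}. Berzack, Oshman and Talgam-Cohen~\cite{BOT} study Bayesian auctions with other constraints on buyers, and point out that Myerson's characterization~\cite{Mye} can fail when utilities may be $-\infty$. We use Myerson's payment formula but verify incentives directly. To our knowledge, \cite{ZCXD} is the only earlier work that approximates liquid welfare when budgets depend on the allocations of others.

\paragraph{Related Techniques.}
Choosing who receives a budget-raising gift resembles impartial selection~\cite{AFPT}. For private interdependent values, Eden et al.~\cite{EFGMM} first over-allocate to all plausible winners and then use randomization to bound the total by a constant. We follow this outline. Random perturbations have been used to obtain truthfulness by Dughmi and Roughgarden~\cite{DR}, and random rescaling of bids to evaluate payment integrals by Babaioff, Kleinberg and Slivkins~\cite{BKS}. Fotakis, Tzamos and Zampetakis~\cite{FTZ} use randomized welfare-maximizing rules when reports can be verified. The new ingredients here are the bound on the monotone closure of the taxed rule and the proof that its payments fit within outcome-dependent budgets.

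\subsection{Paper Organization}
Section~\ref{sec:prelim} defines the model. Section~\ref{sec:alloc} analyzes the perturbed allocation rule. Section~\ref{sec:mech} turns it into a mechanism and gives the upper bounds. Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}

One unit of a divisible item is sold to $n$ bidders. The set of allocations is $\Delta=\{x\in\mathbb R_{\ge0}^n:\sum_i x_i\le1\}$. The private \emph{type} of bidder $i$ consists of a value $v_i\ge0$ per unit and a continuous \emph{budget function} $B_i:\Delta\to\mathbb R_{\ge0}$. As in~\cite{ZCXD}, her utility for an allocation $x$ and a payment $p_i$ is
\[
u_i=\begin{cases}v_ix_i-p_i,& p_i\le B_i(x),\\ -\infty,&\text{otherwise.}\end{cases}
\]
A \emph{mechanism} maps reported types to a distribution over allocations and nonnegative payments. Budgets are \emph{public} if only the values are reported.

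\begin{definition}[Truthfulness]
A mechanism is \emph{truthful in expectation} if the true report maximizes each bidder's expected utility, whatever the others report. It is \emph{universally truthful} if it is a distribution over deterministic mechanisms that are truthful and individually rational.
\end{definition}

\begin{definition}[Individual Rationality]
A mechanism is \emph{(ex-post) individually rational} if a truthful bidder has nonnegative utility in every realization, whatever the others report.
\end{definition}

\begin{definition}[Liquid Welfare]
The \emph{liquid value} of bidder $i$ is the function $\ell_i(x)=\min\{v_ix_i,B_i(x)\}$. Let $\LW(x)=\sum_i\ell_i(x)$ and $\OPT=\max_{x\in\Delta}\LW(x)$. A mechanism has \emph{ratio} $\rho$ if $\E[\LW(x)]\ge\rho\cdot\OPT$ whenever the reports are truthful.
\end{definition}

Let $\mathcal L_i$ be the set of possible liquid values of bidder $i$. These are the continuous functions $\ell$ on $\Delta$ for which some $v$ satisfies $0\le\ell(x)\le vx_i$ for all $x$. Inequalities between functions are pointwise. For $\ell\in\mathcal L_i$ and $t\ge0$, define the \emph{truncation}
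\[
\ell^{[t]}(x)=\min\{\ell(x),\,tx_i\}.
\]
For $t\le v_i$, the function $\ell_i^{[t]}$ is the liquid value of the type $(t,B_i)$. For $t\ge v_i$, it equals $\ell_i$.

\section{A Perturbed Allocation for Liquid Welfare}\label{sec:alloc}

We first set incentives aside and construct a near-optimal allocation rule that is stable when one bidder lowers her liquid value.

\begin{algo}[Perturbed Allocation]\label{alg}
The input is $(\ell_1,\dots,\ell_n)$.
\begin{enumerate}
\item For each $j$, draw a \emph{weight} $\xi_j$ uniformly from $[0,1]$ and a \emph{tax} $w_j$ from the exponential distribution with mean $1$. All draws are independent.
\item For $y\in\Delta$, let $\mu(y)=1/(1+\sum_j w_jy_j)$.
\item Return the lexicographically smallest $y^*\in\Delta$ that maximizes
\[
\mu(y)\sum_j\xi_j\ell_j(y).
\]
\end{enumerate}
\end{algo}

The maximizer exists by continuity and compactness, and it is a Borel function of the draws. Let $G$ denote the maximum value. The mechanism will implement $y^*$ with probability proportional to $\mu(y^*)$, so we define
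\[
z_i=\mu(y^*)\,y_i^*,\qquad c_i=\mu(y^*)\,\ell_i(y^*),\qquad s_i=\xi_ic_i/G,
\]
with $s_i=0$ if $G=0$. Thus $z_i$ measures the quantity given to $i$, $c_i$ measures the money that can be collected from her, and $s_i$ is her share of the objective. In every realization,
\begin{equation}\label{eq:sums}
\sum_i z_i\le\mu(y^*),\qquad \sum_i w_iz_i=1-\mu(y^*),\qquad \sum_i s_i\le1.
\end{equation}
Put $Z_i=\E[z_i]$ and $C_i=\E[c_i]$. We write $Z_i(\ell)$ and $C_i(\ell)$ for these expectations when $\ell_i$ is replaced by $\ell$ and the other liquid values stay fixed.

\begin{theorem}\label{thm:alloc}
Let $\kappa=2/\sqrt e<1.22$. For every input, every bidder $i$, and every $\tilde\ell\in\mathcal L_i$ with $\tilde\ell\le\ell_i$, Algorithm~\ref{alg} has the following properties.
\begin{itemize}
\item[\textup{(P1)}] $\sum_j C_j\ge\OPT/4$.
\item[\textup{(P2)}] $C_i(\tilde\ell)\le C_i(\ell_i)$.
\item[\textup{(P3)}] There is a function $D\ge0$ with $\int_0^\infty D(t)\,dt=C_i(\ell_i)$ such that $Z_i(\ell_i)-Z_i(\ell_i^{[t]})\le D(t)$ for all $t\ge0$.
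\item[\textup{(P4)}] $Z_i(\tilde\ell)\le\kappa\,\E[(1+w_i)z_i+s_i]$, where $z_i$ and $s_i$ refer to the input $\ell_i$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{(P1).} Let $y^\circ$ maximize liquid welfare. Since $\xi_j\le1$,
\[
\sum_jc_j\ \ge\ G\ \ge\ \mu(y^\circ)\sum_j\xi_j\ell_j(y^\circ).
\]
The two factors on the right are independent. The second has mean $\OPT/2$. By Jensen's inequality, the first has mean at least $1/(1+\sum_jy^\circ_j)\ge1/2$.

\medskip\noindent
\textbf{(P2).} Fix all draws except $\xi_i$. The envelope lemma (Lemma~\ref{lem:env} in the appendix) gives $\partial G/\partial\xi_i=c_i$ almost everywhere. As $\xi_i$ is uniform on $[0,1]$,
\[
C_i(\ell_i)=\E\big[\,G|_{\xi_i=1}-G|_{\xi_i=0}\,\big].
\]
The first term is nondecreasing in $\ell_i$, and the second does not depend on $\ell_i$.

\medskip\noindent
\textbf{(P3).} Fix the draws, and let $y^*$ be the output on $\ell_i$. Suppose that $\ell_i(y^*)\le ty_i^*$. Replacing $\ell_i$ by $\ell_i^{[t]}$ then preserves the objective at $y^*$ and does not raise it anywhere. The new set of maximizers contains $y^*$ and lies inside the old one, so the output is still $y^*$. Therefore
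\[
Z_i(\ell_i)-Z_i(\ell_i^{[t]})\ \le\ D(t):=\E\big[z_i\cdot\mathbf 1\{\ell_i(y^*)>ty_i^*\}\big].
\]
If $y_i^*>0$, the integral over $t$ of the expression in brackets is $z_i\,\ell_i(y^*)/y_i^*=c_i$. If $y_i^*=0$, both this integral and $c_i$ are zero. Hence $\int_0^\infty D=C_i(\ell_i)$.

\medskip\noindent
\textbf{(P4).} Fix all draws except the tax $w=w_i$, and write $\mu_w$ for $\mu$. Let $g(w)$, $z(w)$ and $s(w)$ be the values of $G$, $z_i$ and $s_i$ on the input $\ell_i$. Let $\tilde g(w)$ and $\tilde z(w)$ be the values of $G$ and $z_i$ on the input $\tilde\ell$. It suffices to prove
\begin{equation}\label{eq:goal}
\int_0^\infty e^{-w}\tilde z(w)\,dw\ \le\ \kappa\int_0^\infty e^{-w}\big((1+w)z(w)+s(w)\big)\,dw,
\end{equation}
and then to average over the other draws.

If $\tilde g(0)=0$, the objective on $\tilde\ell$ vanishes identically for every $w$. The output is then the zero allocation, and \eqref{eq:goal} is trivial. Otherwise $0<\tilde g(w)\le g(w)$ for all $w$. We have $\partial_w\log\mu_w(y)=-\mu_w(y)y_i\in[-1,0]$. Apply Lemma~\ref{lem:env} to the logarithm of the objective, over the allocations where the objective is positive. This gives
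\begin{equation}\label{eq:logder}
g(w)=g(0)\,e^{-\int_0^wz},\qquad \tilde g(w)=\tilde g(0)\,e^{-\int_0^w\tilde z}.
\end{equation}
Define
\[
q(w)=1-\tilde g(w)/\tilde g(0),
\]
the relative loss caused by the tax when the input is $\tilde\ell$.

\emph{Step 1: a large quantity makes the tax costly.}
Since $\mu_w(y)\ge\mu_0(y)/(1+w)$ for all $y\in\Delta$, we have $\tilde g(w)\ge\tilde g(0)/(1+w)$. By \eqref{eq:logder}, for almost every $w$,
\[
q'(w)=\tilde z(w)\,\frac{\tilde g(w)}{\tilde g(0)}\ \ge\ \frac{\tilde z(w)}{1+w}.
\]
The maximum of $(1+w)e^{-w/2}$ is $\kappa$, attained at $w=1$. The function $q$ is bounded and absolutely continuous, with $q(0)=0$. Integration by parts and a change of variable give
\begin{equation}\label{eq:step1}
\int_0^\infty e^{-w}\tilde z(w)\,dw\ \le\ \kappa\int_0^\infty e^{-w/2}q'(w)\,dw\ =\ \kappa\int_0^\infty e^{-w}q(2w)\,dw.
\end{equation}

\emph{Step 2: the original output limits that cost.}
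Let $y$ be the output on $\ell_i$ at tax $w$. Then
\[
\mu_{2w}(y)=\frac{\mu_w(y)}{1+wz(w)},\qquad \mu_w(y)\sum_{j\ne i}\xi_j\ell_j(y)=g(w)\big(1-s(w)\big).
\]
Use $y$ as a candidate on the input $\tilde\ell$ at tax $2w$, and discard the nonnegative term of bidder $i$. Together with $\tilde g(0)\le g(0)$ and \eqref{eq:logder}, this yields
\[
\frac{\tilde g(2w)}{\tilde g(0)}\ \ge\ e^{-\int_0^wz}\cdot\frac{1}{1+wz(w)}\cdot\big(1-s(w)\big)\ \ge\ 1-\int_0^wz-wz(w)-s(w).
\]
The last step uses $e^{-a}\ge1-a$, $1/(1+a)\ge1-a$, and the fact that a product of numbers $r_k\in[0,1]$ is at least $1-\sum_k(1-r_k)$. Thus
\[
q(2w)\le\int_0^wz+wz(w)+s(w).
\]
Substitute this in \eqref{eq:step1}. By Tonelli's theorem, $\int_0^\infty e^{-w}\big(\int_0^wz\big)\,dw=\int_0^\infty e^{-w}z(w)\,dw$, and \eqref{eq:goal} follows. \qed
\end{proof}

\section{A $1/10$-Approximation Truthful Mechanism}\label{sec:mech}

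Algorithm~\ref{alg} is not truthful, because a bidder may receive more by lowering her liquid value. Properties (P2)--(P4) allow us to repair this at a constant cost.

\begin{theorem}\label{thm:main}
For one divisible item and any number of bidders with private linear values and private continuous budget functions, there is a mechanism that is truthful in expectation, is ex-post individually rational, and has ratio $1/10$ for liquid welfare.
\end{theorem}

\subsection{Mechanism Design}

Fix the reports of the bidders other than $i$. For $\ell\in\mathcal L_i$, define the \emph{monotone closure} of $Z_i$ and its Myerson payment by
\begin{align*}
X_i(\ell)&=\sup\{Z_i(\tilde\ell):\tilde\ell\in\mathcal L_i,\ \tilde\ell\le\ell\},\\
P_i(\ell)&=\int_0^\infty\big(X_i(\ell)-X_i(\ell^{[t]})\big)\,dt.
\end{align*}
The function $X_i$ is nondecreasing in $\ell$ and satisfies $Z_i\le X_i\le1$. The integrand defining $P_i$ is nonnegative, is nonincreasing in $t$, and vanishes for large $t$.

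\begin{mechanism}[Perturbed Auction with Top-Ups]\label{mech}
Compute the liquid values $\ell_i$ of the reported types, and evaluate $Z_i,C_i,X_i,P_i$ at them. Exactly one of the following events occurs.
\begin{itemize}
\item \emph{Sale.} Run Algorithm~\ref{alg}. With probability $\frac25\mu(y^*)$, conditional on its draws, allocate $y^*$ and charge every bidder $i$ the amount $(P_i/C_i)\,\ell_i(y^*)$, where $0/0=0$.
\item \emph{Top-up of bidder $i$}, one event for each $i$. With probability $\frac25(X_i-Z_i)$, give the whole item to $i$ and charge nothing.
\item \emph{Audit.} With probability $\frac1{50}$, independently draw a uniform bidder $j$, a uniform allocation $y\in\Delta$, and a price $\pi$ from the exponential distribution with mean $1$. If $\ell_j(y)\ge\pi$, allocate $y$ and charge $\pi$ to $j$. Otherwise allocate $(0,y_{-j})$ and charge $j$ nothing. The other bidders pay nothing.
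\item \emph{No sale.} With the remaining probability, allocate and charge nothing.
\end{itemize}
The probabilities of the top-ups and the audit are unconditional.
\end{mechanism}

The top-ups are separate events because extra quantity added to $y^*$ could destroy the budgets that made $y^*$ valuable. We first check that there is room for all the events.

\begin{lemma}[Supply Feasibility]\label{lem:supply}
The probabilities of the sale, the top-ups and the audit sum to less than $1$.
\end{lemma}

\begin{proof}
Taking the supremum in (P4) gives $X_i\le\kappa\,\E[(1+w_i)z_i+s_i]$. Write $\mu=\mu(y^*)$. By \eqref{eq:sums} and $\kappa>1$,
\begin{align*}
\E[\mu]+\sum_i(X_i-Z_i)
&\le\E\Big[\mu+(\kappa-1)\sum_iz_i+\kappa\sum_iw_iz_i+\kappa\sum_is_i\Big]\\
&\le\E\big[\mu+(\kappa-1)\mu+\kappa(1-\mu)+\kappa\big]=2\kappa.
\end{align*}
The total probability is therefore at most $\frac45\kappa+\frac1{50}<0.976+0.02<1$. \qed
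\end{proof}

\paragraph{The Role of the Two Perturbations.}
The closure of the exactly optimal rule can need almost $n$ units of supply. Suppose all bidders have the same very large value and $B_i(x)=\sum_{j\ne i}x_j$. If any one bidder lowers her value to zero, the optimum gives her nearly the whole item, since that raises all the other budgets. Random taxes remove this effect: by (P4), what a bidder can gain by understating is controlled by her current quantity and her current share of the objective. Random weights solve a different problem. The closure may promise a bidder the quantity of a lower type, and we must collect that type's payment at allocations chosen for the true type. By (P2), at least as much money is available there.

\subsection{Theoretical Guarantees of the Mechanism}

We establish budget feasibility, truthfulness and the approximation ratio, in this order.

\begin{lemma}[Budget Feasibility]\label{lem:budget}
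We have $0\le P_i\le C_i$. Consequently, in every realization $(x,p)$ of Mechanism~\ref{mech}, $0\le p_i\le\ell_i(x)$, where $\ell_i$ is the reported liquid value.
\end{lemma}

\begin{proof}
Let $v$ be the reported value of bidder $i$, so that $\ell_i^{[t]}=\ell_i$ for $t\ge v$. Given $\varepsilon>0$, choose $\tilde\ell\le\ell_i$ with $Z_i(\tilde\ell)\ge X_i(\ell_i)-\varepsilon$. Since $\tilde\ell^{[t]}\le\ell_i^{[t]}$, we have $X_i(\ell_i^{[t]})\ge Z_i(\tilde\ell^{[t]})$. Let $\tilde D$ be the function that (P3) provides for the input $\tilde\ell$. Then
\[
X_i(\ell_i)-X_i(\ell_i^{[t]})\ \le\ \varepsilon+Z_i(\tilde\ell)-Z_i(\tilde\ell^{[t]})\ \le\ \varepsilon+\tilde D(t).
\]
Integrating over $[0,v]$ and applying (P2) gives
\[
P_i\le\varepsilon v+C_i(\tilde\ell)\le\varepsilon v+C_i(\ell_i).
\]
Let $\varepsilon\to0$. This bounds the payments in the sale. In the audit, a bidder pays $\pi$ only when the allocation is $y$ and $\pi\le\ell_i(y)$. There are no other payments. \qed
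\end{proof}

\begin{lemma}[Truthfulness]\label{lem:truth}
Mechanism~\ref{mech} is truthful in expectation.
\end{lemma}

\begin{proof}
Fix the other reports. Let bidder $i$ have type $(v_i,B_i)$ and liquid value $\ell_i$, and consider a report with liquid value $\hat\ell$.

\emph{Case 1: $\hat\ell(y)>B_i(y)$ for some $y$.}
By continuity, this inequality holds on a subset of $\Delta$ of positive volume. With positive probability, the audit selects $i$ and draws $y,\pi$ with $B_i(y)<\pi\le\hat\ell(y)$. Her expected utility is then $-\infty$.

\emph{Case 2: $\hat\ell\le B_i$.}
By Lemma~\ref{lem:budget}, she never pays more than her true budget. We treat the audit and the other events separately.

The probability of the audit does not depend on the reports. If it selects another bidder, then $i$ receives $y_i$ for free, whatever she reports. If it selects $i$, her report only decides whether she buys $y_i$ at price $\pi$. The true report buys exactly when $\pi\le B_i(y)$ and $\pi\le v_iy_i$, which is optimal.

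The sale and her top-up together contribute $\frac25Z_i+\frac25(X_i-Z_i)=\frac25X_i(\hat\ell)$ to her expected quantity. They contribute $\frac25(P_i/C_i)\,C_i=\frac25P_i(\hat\ell)$ to her expected payment. The remaining events contribute nothing. Since the integrand defining $P_i$ is nonnegative,
\[
v_iX_i(\hat\ell)-P_i(\hat\ell)\ \le\ \int_0^{v_i}X_i(\hat\ell^{[t]})\,dt\ \le\ \int_0^{v_i}X_i(\ell_i^{[t]})\,dt.
\]
The second inequality holds because $\hat\ell^{[t]}(x)\le\min\{B_i(x),tx_i\}=\ell_i^{[t]}(x)$ for $t\le v_i$. Both inequalities are equalities when $\hat\ell=\ell_i$. \qed
\end{proof}

\begin{lemma}[$1/10$-Approximation]\label{lem:approx}
Mechanism~\ref{mech} has ratio $1/10$.
\end{lemma}

\begin{proof}
By (P1), the sale alone contributes
\[
\tfrac25\,\E\Big[\mu(y^*)\sum_i\ell_i(y^*)\Big]=\tfrac25\sum_iC_i\ \ge\ \OPT/10
\]
to the expected liquid welfare. All other contributions are nonnegative. \qed
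\end{proof}

Lemma~\ref{lem:budget} implies ex-post individual rationality, so Lemmas~\ref{lem:supply}--\ref{lem:approx} prove Theorem~\ref{thm:main}. These proofs do not use the convexity of $\Delta$. They apply equally to $m$ identical indivisible units, with $\Delta$ replaced by its points whose coordinates are multiples of $1/m$.

For concave budgets, the randomness can be averaged out.

\begin{corollary}\label{cor:det}
If values are linear and the budget functions are public, continuous and concave, there is a deterministic, truthful and individually rational mechanism with ratio $1/10$.
\end{corollary}

\begin{proof}
Run Mechanism~\ref{mech} on the reported values and the public budgets, and output $(\E[x],\E[p])$. For every report, Lemma~\ref{lem:budget} and concavity give
\[
\E[p_i]\le\E[B_i(x)]\le B_i(\E[x]).
\]
Each bidder's utility thus equals her expected utility in Mechanism~\ref{mech}, which gives truthfulness and individual rationality. Finally, $\LW$ is concave, so $\LW(\E[x])\ge\E[\LW(x)]$. \qed
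\end{proof}

\subsection{Upper Bounds on the Approximation Ratio}

The averaging in Corollary~\ref{cor:det} applies to any truthful-in-expectation, individually rational mechanism when budgets are linear. The bound of $1/2$ in~\cite{ZCXD} therefore also holds for such mechanisms, and Theorem~\ref{thm:main} is optimal within a factor of $5$. We now show that its remaining restrictions cannot simply be dropped. In each extension below, a bidder's valuation replaces $v_ix_i$ in the definitions of utility and liquid value.

All our instances have public budgets. Every report is then the true report of some type with the same budget function, so individual rationality ensures that no report makes a bidder exceed her budget. Suppose bidder $i$ has valuation $v_ia_i(x)$ for a public function $a_i$. Adding the incentive constraints between two values gives the usual condition:
\begin{equation}\label{eq:mono}
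\E[a_i(x)]\text{ is nondecreasing in }v_i.
\end{equation}

We begin with externalities on both values and budgets. The case $n=2$ of the argument is essentially the upper-bound argument of~\cite{ZCXD}. Externalities on values allow it to be repeated along a chain.

\begin{theorem}\label{thm:both}
Suppose bidder $i$ has valuation $v_i\big(x_i+\sum_{j\ne i}\beta_{ij}x_j\big)$ and budget $\sum_{j\ne i}\alpha_{ij}x_j$, where $v_i$ is private and the coefficients $\alpha_{ij},\beta_{ij}\ge0$ are public. For $n\ge2$ bidders, the best ratio that truthful-in-expectation, individually rational mechanisms can guarantee over all such coefficients is exactly $1/n$.
\end{theorem}

\begin{proof}
Give $1/n$ to every bidder for free. This allocation dominates $y/n$ for every $y\in\Delta$. Since $\LW$ is nondecreasing and positively homogeneous, the ratio is at least $1/n$.

For the upper bound, fix $M>1$. Let bidder $i$ have valuation $v_ia_i(x)$ with $a_i(x)=x_1+\dots+x_i$. Let $B_i(x)=M^ix_{i+1}$ for $i<n$, and $B_n=0$. Consider a mechanism with ratio $\rho$ on the following profiles. Profile $0$ is $(1,0,\dots,0)$. For $1\le k<n$, profile $k$ has $v_i=M^{i+1}$ for $i\le k$ and $v_i=0$ for $i>k$. Write $\E_k$ for expectation at profile $k$.

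At profile $0$, we have $\LW(x)\le x_1$. The allocation $x_1=M/(M+1)$, $x_2=1/(M+1)$ shows that $\OPT\ge M/(M+1)$.

At profile $k\ge1$, the budgets give $\LW(x)\le M^k(x_{k+1}+1/M)$. The allocation $x_k=1/(M+1)$, $x_{k+1}=M/(M+1)$ shows that $\OPT\ge M^{k+1}/(M+1)$.

In both cases,
\[
\E_k[x_{k+1}]\ge\rho-2/M.
\]
Profile $k\ge1$ arises from profile $k-1$ by raising only $v_k$. By \eqref{eq:mono},
\[
\E_k[a_{k+1}]=\E_k[a_k]+\E_k[x_{k+1}]\ \ge\ \E_{k-1}[a_k]+\rho-2/M.
\]
Starting from $\E_0[a_1]\ge\rho-2/M$, we obtain
\[
1\ge\E_{n-1}[a_n]\ge n(\rho-2/M).
\]
Let $M\to\infty$. \qed
\end{proof}

We now return to values without externalities. The next theorem shows that, for general budgets, Theorem~\ref{thm:main} needs both truthfulness in expectation and linear values. It also shows that concavity cannot be omitted from Corollary~\ref{cor:det}. Its proof is in Appendix~\ref{app:limits}.

\begin{theorem}\label{thm:limits}
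For every integer $K\ge2$, there are two bidders with public continuous budgets, each nondecreasing in the other bidder's share, for which the following hold.
\begin{itemize}
\item[\textup{(a)}] With linear values, every universally truthful mechanism has ratio at most $4/K$. This includes the deterministic truthful and individually rational mechanisms.
\item[\textup{(b)}] With valuations $v_i\min\{x_i,h_i\}$, where $v_i$ and $h_i$ are private, every truthful-in-expectation, individually rational mechanism has ratio at most $3/K$.
\end{itemize}
\end{theorem}

\section{Conclusion}\label{sec:concl}

For one divisible item and linear values, continuous externalities on budgets cost only a constant factor in liquid welfare, even when they are private, heterogeneous and non-monotone. Adding linear externalities on values reduces the best guarantee to that of equal division.

Three questions remain. The best ratio in the setting of Theorem~\ref{thm:main} lies between $1/10$ and $1/2$, and we do not know its value. We also do not know how to implement Mechanism~\ref{mech} in polynomial time, even for private linear budgets. Finally, our supply bound uses the fact that all bidders consume the same good. It is open whether a constant ratio is possible for arbitrarily many different goods.

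\appendix

\section{Omitted Proof in Section~\ref{sec:mech}}\label{app:limits}

\subsection{Proof of Theorem~\ref{thm:limits}}

Let $\delta=1/K$ and $d_k=\delta^k$ for $0\le k\le K$. Bidder 2 has value zero and budget zero. Bidder 1 has budget
\[
B_1(x)=\frac1{\max\{1-x_2,\ d_K\}}.
\]
Thus $B_1(x)\le1/x_1$ whenever $x_1>0$. Define $\varphi(u)=\min\{u,1/u\}$ for $u>0$, and $\varphi(0)=0$.

In both parts, bidder 1 has types $k=1,\dots,K$. The valuation of type $k$ is at most $x_1/d_k^2$, with equality at $x_1=d_k$. For this type, the allocation $(d_k,1-d_k)$ has liquid welfare $1/d_k$, while every allocation satisfies $\LW(x)\le\varphi(x_1/d_k)/d_k$. A mechanism with ratio $\rho$ therefore has
\begin{equation}\label{eq:scale}
\E_k\big[\varphi(x_1/d_k)\big]\ge\rho\qquad(1\le k\le K),
\end{equation}
where $\E_k$ denotes expectation when bidder 1 reports type $k$.

\medskip\noindent
\textbf{Part (a).} Let type $k$ have the linear value $1/d_k^2$. Fix a deterministic mechanism in the support. Let $u_k$ be the share that it gives to type $k$, divided by $d_k$. By \eqref{eq:mono}, the share is nondecreasing in $k$, so $u_{k+1}\ge2u_k$. The terms with $u_k\le1$ contribute at most $2$ to $\sum_k\varphi(u_k)$, and so do the terms with $u_k>1$. Averaging over the support and using \eqref{eq:scale} gives $K\rho\le4$.

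\medskip\noindent
\textbf{Part (b).} Let type $k$ have the valuation
\[
\frac{\min\{x_1,d_{k-1}\}}{d_k^2}=V_k\min\{1,\,x_1/d_{k-1}\},\qquad V_k=\delta^{-k-1}.
\]
Put $\Phi_k=\E_k[\min\{1,x_1/d_k\}]$. By \eqref{eq:scale}, $\Phi_1\ge\rho$.

Let $k\ge2$. By individual rationality, type $k-1$ stays within the public budget and pays at most $V_{k-1}=\delta V_k$. Type $k$ can thus obtain expected utility at least $V_k(\Phi_{k-1}-\delta)$ by reporting $k-1$. Payments are nonnegative, so truthfulness implies
\begin{equation}\label{eq:mimic}
\E_k\big[\min\{1,x_1/d_{k-1}\}\big]\ge\Phi_{k-1}-\delta.
\end{equation}
For every $u\ge0$,
\begin{equation}\label{eq:pointwise}
\min\{1,u\}\ \ge\ \min\{1,\delta u\}+\varphi(u)-\delta.
\end{equation}
Indeed, for $u\le1$ this says $\delta u\le\delta$. For $1\le u\le1/\delta$ it says $(u-1)(1/u-\delta)\ge0$. For $u\ge1/\delta$ it says $1/u\le\delta$.

Apply \eqref{eq:pointwise} with $u=x_1/d_k$, so that $\delta u=x_1/d_{k-1}$, and take $\E_k$. By \eqref{eq:scale} and \eqref{eq:mimic},
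\[
\Phi_k\ge\Phi_{k-1}+\rho-2\delta.
\]
Hence $1\ge\Phi_K\ge K(\rho-2\delta)=K\rho-2$, which gives $\rho\le3/K$. \qed

\section{The Envelope Lemma}

We use the following standard form of the envelope theorem; see~\cite{MS}.

\begin{lemma}\label{lem:env}
Let $Y$ be a set, $I$ an interval, and $f:Y\times I\to\mathbb R$. Suppose each $f(y,\cdot)$ is differentiable, and $|\partial_af(y,a)|\le L$ for all $y$ and $a$. Suppose also that $y(a)$ maximizes $f(\cdot,a)$ for each $a\in I$. Then $F(a)=f(y(a),a)$ is $L$-Lipschitz, and $F'(a)=\partial_af(y,a)|_{y=y(a)}$ for almost every $a$.
\end{lemma}

\begin{proof}
As a maximum of $L$-Lipschitz functions, $F$ is $L$-Lipschitz, and hence differentiable almost everywhere. At an interior point $a$ of differentiability, the function $F-f(y(a),\cdot)$ attains its minimum value $0$. Its derivative at $a$ therefore vanishes. \qed
\end{proof}

\end{document}
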